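# Entry in Personalized Attention Markets: An Approximate Welfare Theorem without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Does an attention market have any equilibrium that serves its users well? When creators have fixed costs, every monopoly is an equilibrium, so describing the dynamics by a potential function does not answer this question.

We study markets with multinomial logit choice and arbitrary personalized tastes. A creator's audience feeds back into its score through a monotone function common to all users. Suppose that every break-even audience share is at least $1/k$, and that above break-even the feedback is continuous and changes a score by a factor of at most $e^D$. We prove that there is always an unsubsidized equilibrium at which no creator, launched at a viable size, would attract more than $O((1+D)\log^2 k)$ times that size. The bound needs no convexity, and is independent of the tastes and of the numbers of creators and user types. For the utilities underlying logit choice, this equilibrium lies in an approximate core.

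The bound is optimal up to the factor $\log^2 k$ when $D\le k$, and a factor $\Omega(\log k)$ can be unavoidable even when feedback has bounded elasticity. A platform that knows the market can reach an approximate equilibrium with the same guarantee by temporary interventions. By capping feedback, it can remove $D$ from the core guarantee.

## 1 Introduction

A creator needs a minimum audience to cover the cost of producing at all, and a recommender system gives audiences to creators who already have them. A market can therefore settle on a few incumbents while a creator whom almost everyone would prefer stays out. Promoting the outsider need not help. Its entry can push an incumbent below break-even, which strands that incumbent's remaining users and invites further entry.

Anonymous (2027) showed that, for homogeneous users, the feedback loop among users, ranking and creators is mirror descent, or a delayed variant of it, on a non-convex potential. They read this as an invisible hand, while noting that it does not make the outcome socially optimal. They leave personalization and barriers to entry for future work. In classical markets, the welfare content of the invisible hand is that equilibria lie in the *core*: no group can leave and do better for all its members. We ask whether attention markets have such an equilibrium.

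We measure an equilibrium by its *entry factor*: the largest ratio between the audience a creator would attract and the size at which it is launched. If all break-even shares are at least $1/k$, the trivial bound is $k$, and monopolies can come close to it.

Our main contributions are as follows. First, every market in our model has a Lyapunov stable set of equilibria with entry factor $O((1+D)\log^2 k)$, where $D$ is the logarithmic range of feedback above break-even (Theorem 1). Second, these equilibria lie in an approximate core, and the result extends to users with arbitrary rankings (Corollaries 1–3). Third, an informed platform can reach an approximate equilibrium of this kind with a number of interventions independent of the number of creators (Theorem 2). Fourth, there are markets in which every equilibrium has entry factor $\Omega(\min\{D,k\})$, and markets of bounded elasticity in which it is $\Omega(\log k)$ (Theorem 3).

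Thus personalization alone forces at most a polylogarithmic barrier to entry, while strong feedback can force a barrier linear in $D$. Our upper bounds concern the best equilibrium, and the unaided market need not find it. They are also asymptotic: we have not optimized the constants.

### 1.1 Related Work

**Attention markets as optimization.** Zhu et al. (2023) found a convex potential for markets with fixed qualities, including the case of personalized visibility. Zhu et al. (2025) and Anonymous (2027) added best-responding creators for homogeneous users. We combine these models and add fixed costs. Our Lemma 1 is a dual form of their descent property, and an instance of the concave–convex procedure (Yuille & Rangarajan, 2003).

**Creators who can leave.** Mladenov et al. (2020), Ben-Porat & Torkan (2023) and Huttenlocher et al. (2024) optimize the assignment of users to creators who need a minimum exposure; see also De Pasquale et al. (2026). There the platform may redirect users to keep a creator active. At our equilibria, every creator is sustained by the market's ordinary choice rule.

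**Free entry and the core.** Entry-proofness is central to the theory of contestable markets (Baumol et al., 1982). Exact existence results assume structured preferences, such as preferences along a line (Greenberg & Weber, 1985; Demange & Henriet, 1991). With general preferences and lower quotas, stable outcomes can fail to exist (Biró et al., 2010). Approximate cores exist in large replica economies (Wooders, 1983), whereas our creators are not replicated. We know of no earlier polylogarithmic guarantee for arbitrary tastes, even when $D=0$.

**Stable committees.** The closest result is that of Jiang et al. (2020), who proved that constant-factor approximately stable committees exist; see Charikar et al. (2025) for later developments. A committee need only meet a *total* budget, so some of its members may have almost no support. A market equilibrium requires *every* member to break even, and removing those who do not can destroy stability. We use the theorem of Jiang et al. as a tool (Lemma 2). We organize its repeated use as in the logarithmic method of Bentley & Saxe (1980).

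## 2 Personalized Attention Markets with Entry

Let $\mathcal C$ be a finite set of creators and $\mathcal U$ a finite set of user types. Type $i$ has mass $w_i>0$, with $\sum_i w_i=1$. It has an arbitrary *taste* $\mu_{ij}>0$ for creator $j$, which is the personalized version of the ranking weight $\mu_j$. The *audience* $x_j$ is the share of all exposure that goes to $j$.

As in Anonymous (2027), a creator with audience $x$ chooses the quality $\zeta_j(x)$ that maximizes $xq-c_j(q)$. It now also pays a fixed cost, and produces only if $x$ is at least its *break-even audience* $\theta_j$. Popularity is proportional to $x_j\zeta_j(x_j)$. With social influence $r$, quality bias $\alpha$ and popularity bias $\beta$, all nonnegative, type $i$ next previews $j$ with probability proportional to $\mu_{ij}\psi_j(x_j)$, where

$$\psi_j(x)=\zeta_j(x)^{r+\alpha+\beta}\,x^{r+\beta}\,\mathbf 1[x\ge\theta_j]. \tag{1}$$

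We use only the following properties of the *score* $\psi_j$. It is zero on $[0,\theta_j)$, and it is positive, continuous and nondecreasing on $[\theta_j,1]$. Throughout, $k\ge2$,

$$\frac1k\le\theta_j<1\quad\text{for all }j,\qquad D:=\max_j\log\frac{\psi_j(1)}{\psi_j(\theta_j)} .$$

We write $w(U)=\sum_{i\in U}w_i$ and $\theta(X)=\sum_{j\in X}\theta_j$. Creator $j$ is *active* if $x_j\ge\theta_j$.

**Definition 1 (Equilibrium).** On probability vectors with at least one active creator, the proportional response dynamic is

$$x_j^{t+1}=\sum_i w_i\,\frac{\mu_{ij}\psi_j(x_j^t)}{\sum_l\mu_{il}\psi_l(x_l^t)} . \tag{2}$$

An *equilibrium* is a fixed point of (2).

Suppose creator $j$ is given the quality and popularity that go with audience $y$, while the others are unchanged. The audience it then attracts is its *pull*,

$$p_j(y;\mathbf x):=\sum_i w_i\,\frac{\mu_{ij}\psi_j(y)}{\mu_{ij}\psi_j(y)+\sum_{l\ne j}\mu_{il}\psi_l(x_l)} .$$

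**Definition 2 (Entry-proofness).** A state $\mathbf x$ is *$\gamma$-entry-proof* if $p_j(y;\mathbf x)\le\gamma y$ for every $j$ and every $y\in[\max\{\theta_j,x_j\},1]$. The least such $\gamma$ is its *entry factor*.

The definition covers both entry by outsiders and expansion by incumbents.

**Example 1.** Place $2k$ creators and $2k$ equal types on a cycle, with $\theta_j=1/k$ and $D=0$. Type $i$ ranks the creators $i,i-1,i-2,\dots$, with very large ratios between successive tastes. Against a monopoly of $j$, creator $j+1$ attracts essentially all types but one, and $j$ falls below break-even. Repeatedly launching the most attractive outsider therefore cycles forever through monopolies, each with entry factor close to $k$.

## 3 Potential Functions and Entry-Proof Equilibria

Table 1 summarizes our results.

**Table 1:** Worst-case entry factor of the best equilibrium.

| Feedback above break-even | Upper bound | Lower bound |
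|---|---|---|
| Arbitrary, with range $e^D$ | $O((1+D)\log^2k)$ (Theorem 1) | $\Omega(\min\{D,k\})$ (Theorem 3) |
| Elasticity at most 5 | $O(\log^3k)$ (Theorem 1) | $\Omega(\log k)$ (Theorem 3) |
| None, including arbitrary rankings | $O(\log^2k)$ (Theorem 1, Corollary 2) | No growing bound known to us |

We first fix a nonempty set $W$ of creators and *support* them: each is treated as if its audience were at least break-even. Put

$$a_{ij}:=\mu_{ij}\psi_j(\theta_j),\qquad g_j(x):=\log\frac{\psi_j(\max\{x,\theta_j\})}{\psi_j(\theta_j)},\qquad G_j(x):=xg_j(x)-\int_0^xg_j(z)\,dz .$$

Then $0\le g_j\le D$, $0\le G_j(x)\le Dx$ and $G_j(\theta_j)=0$. For $\mathbf x\in[0,1]^W$, let

$$Z_i:=\sum_{j\in W}a_{ij}e^{g_j(x_j)},\qquad A_i:=\sum_{j\in W}a_{ij},\qquad s_{ij}:=\frac{a_{ij}e^{g_j(x_j)}}{Z_i},$$

so that $A_i\le Z_i\le e^DA_i$. The *supported dynamic* and its potential are

$$F_j(\mathbf x):=\sum_iw_is_{ij},\qquad P(W,\mathbf x):=\sum_iw_i\log Z_i-\sum_{j\in W}G_j(x_j).$$

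**Lemma 1 (Ascent).** *If $\mathbf x'=F(\mathbf x)$, then $P(W,\mathbf x')-P(W,\mathbf x)\ge\frac12\|F(\mathbf x')-\mathbf x'\|_1^2$.*

It is natural to choose $W$ by maximizing $P$ minus a fee for each creator. The obstacle is that $\log Z_i$ has unbounded range. A few devoted users can make a creator worth any fee, although they cannot sustain it. We will give each user a bounded value, and use the next lemma to control what the truncation hides.

Let $b_i(X):=\max_{j\in X}a_{ij}$, with $b_i(\emptyset)=0$. We say that $X$ *$L$-guards* $U\subseteq\mathcal U$ if

$$w\big(\{i\in U: a_{iz}>b_i(X)\}\big)\le L\theta_z\qquad\text{for every }z\in\mathcal C .$$

**Lemma 2 (Guards; after Jiang et al., 2020).** *For every $U\subseteq\mathcal U$ and $L>0$, some $X\subseteq\mathcal C$ with $\theta(X)\le16\,w(U)/L$ $L$-guards $U$.*

Fix the constants

$$R:=\lceil\log_2k\rceil,\quad L:=256R,\quad \Gamma:=68(1+D)R,\quad \lambda:=3R\Gamma,\quad \gamma^\star:=500(1+D)R^2 .$$

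A *plan* $\Pi$ is a list $(U_\ell,X_\ell)$, $\ell=0,\dots,R$. For $\ell<R$, the set $X_\ell$ must $L$-guard $U_\ell$, and the last pair is $(U_R,X_R)=(\mathcal U,\emptyset)$. The sets $X_\ell$ need not lie in $W$.

**Definition 3 (Entry Potential).** The value of type $i$ and the entry potential are

$$V_i:=\max_{\ell:\,i\in U_\ell}\left[\log\frac{Z_i}{A_i+k\,b_i(X_\ell)}-\ell\,\Gamma\right], \tag{3}$$

$$\Psi(W,\mathbf x,\Pi):=\sum_iw_iV_i-\sum_{j\in W}\big(G_j(x_j)+\lambda\theta_j\big). \tag{4}$$

Two properties matter. First, $-R\Gamma\le V_i\le D$, whatever the tastes. Second, $\Psi-P$ does not depend on $\mathbf x$, so the supported market ascends $\Psi$ exactly as it ascends $P$.

We consider three kinds of *move*:

- **Drop:** remove from $W$ a creator with $x_j\le\theta_j$.
- **Group launch:** replace one pair $(U_\ell,X_\ell)$ with $\ell<R$, and add the missing members of the new $X_\ell$ to $W$ at their break-even audiences.
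- **Promotion:** raise one coordinate $x_j$ to some $y\ge\theta_j$, adding $j$ to $W$ if necessary.

Vectors on $W$ are extended by zero to $\mathcal C$.

**Lemma 3 (Improvement).** *Let $\mathbf x$ be a probability vector on $W$ with $\|F(\mathbf x)-\mathbf x\|_1\le1/(4k)$, and let $\Pi$ be a plan. Suppose no move raises $\Psi$ by at least $1/k$. Then $x_j>\theta_j$ for all $j\in W$, and $\mathbf x$ is $\gamma^\star$-entry-proof.*

Maximizing $\Psi$ now gives our main theorem.

**Theorem 1 (Entry-Proof Equilibria).** *Every market of Section 2 has a nonempty compact set $\mathcal K$ of equilibria with entry factor at most*

$$\gamma^\star=500\,(1+D)\,\lceil\log_2k\rceil^2 .$$

*At these equilibria every active creator is strictly above break-even. The set $\mathcal K$ is Lyapunov stable under (2).*

**Remark 1.** These equilibria have no audience in $(0,\theta_j)$. They therefore remain equilibria, with the same bounds on pull for $y\ge\theta_j$, if $\psi_j$ is changed arbitrarily on that interval. In particular, the existence statement applies to continuous scores with $\psi_j(0)=0$ and no fixed cost, at any chosen scales $\theta_j$.

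## 4 A Socio-economic Interpretation of Entry-Proofness

**The core.** Logit choice has a standard random-utility representation. Each user of type $i$ draws independent standard Gumbel variables $\xi_j$, and gets utility $\log(\mu_{ij}\psi_j(x_j))+\xi_j$ from creator $j$. Her utility from $\mathbf x$ is the largest of these. Our welfare statements refer to these utilities, which are the ones revealed by choices under the given ranking.

**Corollary 1 (Approximate Core).** *Let $\mathbf x$ be a $\gamma$-entry-proof equilibrium. For every $\mathbf y\in[0,1]^{\mathcal C}$, the mass of users who strictly prefer $\mathbf y$ to $\mathbf x$ is at most $\gamma\sum_jy_j$.*

Suppose a group of mass $m$ leaves with any creators it likes, including incumbents. It cannot make all its members better off using total attention below $m/\gamma$. Likewise, any allocation of total attention $\varepsilon/\gamma$, however a planner chooses it, is preferred by at most an $\varepsilon$ fraction of users.

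**Arbitrary rankings.** Since Theorem 1 does not depend on the tastes, it survives the limit in which every user takes her top choice.

**Corollary 2 (Rankings).** *Let users have arbitrary strict rankings of finitely many candidates, with quotas $\theta_j\in[1/k,1)$. There is a nonempty set $W$ with the following properties. Every $j\in W$ is the favorite in $W$ of users of mass at least $\theta_j$. Every $z\notin W$ is preferred to all of $W$ by users of mass at most $500R^2\theta_z$.*

This is an approximate version of the multiparty equilibrium of Greenberg & Weber (1985), with no restriction on preferences.

**Ranking policy.** For the scores (1), with $q_{\min}:=\min_j\zeta_j(\theta_j)$,

$$D\le(r+\alpha+\beta)\log(1/q_{\min})+(r+\beta)\log k .$$

So the guarantee degrades at most linearly in the ranking exponents. More generally, $D\le\kappa\log k$ if the elasticity $d\log\psi_j/d\log x$ is at most $\kappa$ above break-even.

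The platform can also *cap* feedback, by counting at most $\bar y_j$ of a creator's audience toward its pay and popularity. This replaces $\psi_j(x)$ by $\psi_j(\min\{x,\bar y_j\})$.

**Corollary 3 (Caps).** *Whatever $D$ is, there are caps and an equilibrium of the capped market for which the conclusion of Corollary 1 holds with $\gamma=1000R^2$. The alternative $\mathbf y$ is evaluated without caps.*

## 5 Steering and Its Limits

### 5.1 Reaching an Entry-Proof State

The moves of Section 3 can be carried out by a platform that knows the tastes and scores, and can temporarily support creators.

**Theorem 2 (Steering).** *Let $0<\varepsilon\le1/(4k)$, and start from any state with an active creator. At most $\gamma^\star k$ moves and $3\gamma^\star/\varepsilon^2$ epochs of the supported dynamic lead to a $\gamma^\star$-entry-proof state at which no creator needs support. One step of (2) moves this state by at most $\varepsilon$ in $\ell_1$.*

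### 5.2 Unavoidable Barriers to Entry

Without caps, the dependence on $D$ is necessary.

**Theorem 3 (Lower Bounds).** *For every $\gamma\ge1$ there is a market with four creators and $\theta_j\equiv1/k$ in which every equilibrium has an inactive creator $z$ with $p_z(\theta_z;\mathbf x)>\gamma\theta_z$. The market can be chosen to satisfy either of the following:*

*(a) $D=O(\gamma)$ and $k=O(\gamma)$;*

*(b) every score has elasticity at most 5 above break-even, and $\log k=O(\gamma)$.*

*In both cases the scores have the form (1), with $r=\beta=0$, any prescribed $\alpha>0$, and strictly convex variable costs.*

In the construction, a newcomer takes a few fans from one incumbent. Feedback amplifies that loss, a second incumbent grows, and the second incumbent takes the audience on which the newcomer depends.

## 6 Conclusion

We showed that personalized attention markets with fixed costs always have an equilibrium in an approximate core, without any convexity assumption. For $D\le k$, the best entry factor that can be guaranteed is $1+D$, up to a factor $O(\log^2k)$. We do not know whether a constant suffices when $D=0$, or where the truth lies between $\log k$ and $\log^3k$ for bounded elasticity. Other open directions are engagement probabilities that differ across user types, and steering when tastes and costs must be learned.

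## A Proofs for Section 3

Primes denote quantities after an update or a move.

### A.1 Proof of Lemma 1

Let $\delta_j=g_j(x_j')-g_j(x_j)$. Since $s'_{ij}=s_{ij}e^{\delta_j}Z_i/Z_i'$,

$$\log\frac{Z_i'}{Z_i}=\sum_js_{ij}\delta_j+\mathrm{KL}(\mathbf s_i\|\mathbf s_i').$$

Average over $i$, and use $\sum_iw_is_{ij}=x_j'$ and the definition of $G_j$. This gives

$$P(W,\mathbf x')-P(W,\mathbf x)=\sum_iw_i\,\mathrm{KL}(\mathbf s_i\|\mathbf s_i')+\sum_j\int_{x_j}^{x_j'}\big(g_j(z)-g_j(x_j)\big)\,dz .$$

Each integral is nonnegative because $g_j$ is nondecreasing. By Pinsker's inequality and convexity, the first sum is at least $\frac12\|\sum_iw_i(\mathbf s_i-\mathbf s_i')\|_1^2=\frac12\|\mathbf x'-F(\mathbf x')\|_1^2$. □

### A.2 Proof of Lemma 2

We give a proof for completeness. The recursion on unlucky users is that of Jiang et al. (2020).

Induct on the number of types in $U$, for all $L$ at once. If $U=\emptyset$, take $X=\emptyset$. Otherwise let $\succ_i$ order the creators by $a_{ij}$, with ties broken arbitrarily.

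Consider a game in which each creator either stays out and gets 0, or enters. An entrant $j$ gets the mass of the types in $U$ whose favorite entrant it is, minus $L\theta_j/8$. Let $X$ be the random set of entrants in a mixed Nash equilibrium. Expected payoffs are nonnegative, and summing them gives

$$\mathbb E\,\theta(X)\le8\,w(U)/L .$$

Let $\pi_i(z)$ be the probability that $z\succ_ij$ for all $j\in X$. This event implies $z\notin X$. By always entering, $z$ would gain $\sum_{i\in U}w_i\pi_i(z)-\Pr[z\notin X]\,L\theta_z/8$. Hence

$$\sum_{i\in U}w_i\pi_i(z)\le L\theta_z/8 . \tag{5}$$

Call $i\in U$ *unlucky* if she prefers to all of $X$ some $z$ with $\pi_i(z)<1/4$. In that case the same holds for her favorite among the creators with $\pi_i(z)<1/4$. So she is unlucky with probability at most $1/4$. The set $U'$ of unlucky types therefore satisfies

$$\mathbb E\big[\theta(X)+32\,w(U')/L\big]\le16\,w(U)/L .$$

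Fix a realization that meets this bound. Then $w(U')\le w(U)/2$, so $U'\ne U$.

A lucky type that prefers $z$ to all of $X$ has $\pi_i(z)\ge1/4$. By (5), such types have mass at most $L\theta_z/2$. Thus $X$ $(L/2)$-guards $U\setminus U'$. By induction, some $X'$ with $\theta(X')\le32\,w(U')/L$ $(L/2)$-guards $U'$. The set $X\cup X'$ has the required properties. □

### A.3 Proof of Lemma 3

For each type fix a *level* $\ell(i)$ attaining the maximum in (3), and put $B_\ell:=\{i:\ell(i)\ge\ell\}$.

**The effect of new creators.** Suppose we add a set $Y$ disjoint from $W$, at any audiences. Consider a type $i$ whose pair $(U_{\ell(i)},X_{\ell(i)})$ stays in the plan, and put $b=b_i(X_{\ell(i)})$. Using the same level in (3) after the move gives

$$V_i'-V_i\ge\log\frac{Z_i'}{Z_i}-\log\frac{A_i'+kb}{A_i+kb}. \tag{6}$$

The last ratio is at most $A_i'/A_i$. Since $Z_i'\ge A_i'$ and $Z_i\le e^DA_i$,

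$$V_i'-V_i\ge-D . \tag{7}$$

Call $i$ *exposed* if $a_{iz}>b$ for some $z\in Y$. If $i$ is not exposed, then $A_i'-A_i\le|Y|\,b$. The last logarithm in (6) is then at most $|Y|/k\le\theta(Y)$. Also $\log(Z_i'/Z_i)\ge1-Z_i/Z_i'=\sum_{z\in Y}s'_{iz}$. Hence

$$V_i'-V_i\ge\sum_{z\in Y}s'_{iz}-\theta(Y)\qquad\text{if $i$ is not exposed.} \tag{8}$$

Summing the guard condition over the $R$ levels below $R$ and over $z\in Y$ gives

$$w\big(\{i\notin B_R: i\text{ is exposed}\}\big)\le RL\,\theta(Y). \tag{9}$$

We now show that if the conclusion of the lemma fails, some move gains at least $1/k$.

**Case 1: $x_j\le\theta_j$ for some $j\in W$.** Drop $j$. Since $x_j<1$, the set $W$ remains nonempty. The denominators in (3) do not increase, so $V_i'-V_i\ge\log(1-s_{ij})$. This is at least $-2s_{ij}$ when $s_{ij}\le1/2$. When $s_{ij}>1/2$, we use $V_i'-V_i\ge-(R\Gamma+D)$. In both cases

$$V_i'-V_i\ge-2(R\Gamma+D)\,s_{ij}.$$

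Moreover $\sum_iw_is_{ij}=F_j(\mathbf x)\le\theta_j+1/(4k)\le\frac54\theta_j$. Therefore

$$\Psi'-\Psi\ge\Big(3R\Gamma-\tfrac52(R\Gamma+D)\Big)\theta_j\ge\theta_j\ge1/k .$$

**Case 2: $w(B_R)>1/k$.** Since $w(B_0)=1$ and $2^{-R}\le1/k$, there is $\ell<R$ with $w(B_{\ell+1})>w(B_\ell)/2$. By Lemma 2, choose $X$ that $L$-guards $B_\ell$ and has $\theta(X)\le16\,w(B_\ell)/L$. Replace $(U_\ell,X_\ell)$ by $(B_\ell,X)$, and launch $Y=X\setminus W$ at break-even.

For $i\in B_\ell$ we have $b_i(X)\le A_i'\le Z_i'$. Hence

$$V_i'\ge-\log(1+k)-\ell\Gamma\ge-2R-\ell\Gamma .$$

Before the move, $V_i\le D-\ell(i)\Gamma$. So

$$\sum_{i\in B_\ell}w_i(V_i'-V_i)\ge\Gamma\,w(B_{\ell+1})-(D+2R)\,w(B_\ell)\ge\big(\Gamma/2-D-2R\big)\,w(B_\ell).$$

Types outside $B_\ell$ have level below $\ell$, so their pairs stay in the plan. By (7)–(9), they lose at most $(DRL+1)\,\theta(Y)$ in total. The new fees are $\lambda\theta(Y)$, and $G_z(\theta_z)=0$. Since $\lambda+1\le4R\Gamma$ and $L=256R$,

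$$(DRL+1+\lambda)\,\theta(Y)\le\big(16DR+\Gamma/4\big)\,w(B_\ell).$$

Combining these bounds,

$$\Psi'-\Psi\ge\big(\Gamma/4-17DR-2R\big)\,w(B_\ell)=15R\,w(B_\ell)\ge w(B_R)>1/k .$$

**Case 3: neither case holds, and $p:=p_z(y;\mathbf x)>\gamma^\star y$ for some $z$ and $y\ge\max\{\theta_z,x_z\}$.** Promote $z$ to $y$. All members of $W$ are above break-even, so supported and true scores agree. Thus $\sum_iw_is'_{iz}=p$.

Suppose first that $z\in W$. Then $A_i$ is unchanged, and

$$V_i'-V_i=\log(Z_i'/Z_i)\ge1-Z_i/Z_i'\ge s'_{iz}-s_{iz}.$$

Since $F_z(\mathbf x)\le\frac54y$, we get $\Psi'-\Psi\ge p-\frac54y-Dy\ge y\ge1/k$.

Suppose now that $z\notin W$, and let $E$ be the set of types exposed to $Y=\{z\}$. By (9) and $w(B_R)\le1/k$, we have $w(E)\le(RL+1)y$. By (7) and (8),

$$\sum_iw_i(V_i'-V_i)\ge p-w(E)-y-D\,w(E).$$

The new terms in (4) cost at most $Dy+\lambda y$. Hence

$$\Psi'-\Psi\ge p-\big[(1+D)(RL+2)+\lambda\big]y\ge p-462(1+D)R^2y\ge y\ge1/k .$$

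If none of the three cases holds, the conclusion of the lemma is true. □

### A.4 Proof of Theorem 1

Plans exist: take $U_\ell=X_\ell=\emptyset$ for $\ell<R$. There are finitely many pairs $(W,\Pi)$, and $\Psi$ is continuous in $\mathbf x\in[0,1]^W$. So $\Psi$ attains its maximum. Fix $W$ and $\Pi$ from a maximizer.

Let $\mathcal M$ be the set of maximizers of $P(W,\cdot)$, with value $P^\star$, and put $\mathcal K=F(\mathcal M)$. This set is nonempty and compact. By Lemma 1, each $\mathbf x\in\mathcal K$ lies in $\mathcal M$ and satisfies $F(\mathbf x)=\mathbf x$. It is also a probability vector.

Since $(W,\mathbf x,\Pi)$ maximizes $\Psi$, Lemma 3 shows that $\mathbf x$ is $\gamma^\star$-entry-proof and that $x_j>\theta_j$ on $W$. Therefore $F$ agrees with (2) at $\mathbf x$, and $\mathbf x$ is an equilibrium.

For stability, let $\mathcal N$ be an open neighborhood of $\mathcal K$ in the simplex. Shrink it so that the active set equals $W$ throughout $\mathcal N$. On $\mathcal N$, the map (2) is then $\mathbf x\mapsto F(\mathbf x|_W)$.

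The set $\{\mathbf x\in[0,1]^W:F(\mathbf x)\notin\mathcal N\}$ is compact and disjoint from $\mathcal M$. So $P\le P^\star-\delta$ on it, for some $\delta>0$. By Lemma 1,

$$\{\mathbf x\in\mathcal N:P(W,\mathbf x|_W)>P^\star-\delta\}$$

is a forward-invariant neighborhood of $\mathcal K$ inside $\mathcal N$. □

## B Proofs for Section 4

**Proof of Corollary 1.** Consider a user who strictly prefers $\mathbf y$, and let $j$ be her best creator under $\mathbf y$. Then $\psi_j(y_j)>\psi_j(x_j)$, so $y_j\ge\max\{\theta_j,x_j\}$. She would also choose $j$ if only the $j$-th coordinate of $\mathbf x$ were changed to $y_j$. The users who would do so have mass $p_j(y_j;\mathbf x)\le\gamma y_j$. Sum over $j$. □

**Proof of Corollary 2.** Let $\psi_j=1$ above break-even, so that $D=0$. Let $\mu_{ij}=N^{-\mathrm{rank}_i(j)}$, where the favorite has rank 1. Apply Theorem 1 for each integer $N$. Some active set $W$ occurs for infinitely many $N$. Along these values, logit shares converge to top-choice shares, and the weak inequalities pass to the limit. □

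**Proof of Corollary 3.** Create a candidate $(j,y)$ with quota $y$ for each $y=2^m\theta_j<1$, $m=0,1,\dots$. A user ranks these by $\log(\mu_{ij}\psi_j(y))+\xi_j$. She breaks ties within a creator in favor of the larger $y$; other ties have probability zero. Only finitely many rankings occur, so Corollary 2 gives a set $W$.

The set $W$ contains at most one candidate $(j,\bar y_j)$ per creator, since a smaller one would be nobody's favorite. Let $x_j\ge\bar y_j$ be the mass choosing that candidate, and let $x_j=0$ if there is none. With the caps $\bar y_j$, the vector $\mathbf x$ is an equilibrium.

For $y\in[\theta_j,1/2]$ there is a candidate $(j,y')$ with $y\le y'<2y$. Anyone who strictly prefers $j$ at audience $y$ to her current choice also strictly prefers $(j,y')$. Such users have mass at most $500R^2y'\le1000R^2y$. The same bound is trivial for $y<\theta_j$ and for $y>1/2$. Sum over $j$. □

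## C Proofs for Section 5

### C.1 Proof of Theorem 2

Start with $W$ equal to the active set, and with $U_\ell=X_\ell=\emptyset$ for $\ell<R$. Since $\theta(W)\le\sum_{j\in W}x_j\le1$, initially $\Psi\ge-R\Gamma-D-\lambda$. At all times $\Psi\le D$. The total increase is therefore at most $2D+4R\Gamma\le\gamma^\star$.

Run the supported dynamic for at least one epoch, and until $\|F(\mathbf x)-\mathbf x\|_1\le\varepsilon$. If some move raises $\Psi$ by at least $1/k$, make it and begin a new run. Otherwise stop.

The potential never decreases, so there are at most $\gamma^\star k$ moves. By Lemma 1, each epoch that does not end a run raises $\Psi$ by more than $\varepsilon^2/2$. The number of epochs is thus at most $2\gamma^\star/\varepsilon^2+\gamma^\star k+1\le3\gamma^\star/\varepsilon^2$. At the final state Lemma 3 applies, and $F$ agrees with (2). □

### C.2 Proof of Theorem 3

We measure audiences in units of the common break-even audience, so the total mass of users is $k$.

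**Construction for (a).** Put

$$m_0=2\gamma+2,\qquad \bar h=\log(4m_0),\qquad \omega(h)=40m_0e^{-h}-10,\qquad \bar u=\omega(0).$$

Then $\omega$ is a decreasing bijection from $[0,\bar h]$ to $[0,\bar u]$, and $\bar h\le\bar u$. With $\sigma(t)=1/(1+e^{-t})$ and $K=\lceil\bar u\rceil$, define

$$f(t)=\sum_{m=-K}^K\sigma(t-m),\qquad d(h)=\frac{m_0}{1+e^h}.$$

We have

$$1/5\le f'\le5/4\quad\text{on }[-K,K]. \tag{10}$$

Indeed, the nearest term contributes at least $\sigma'(1/2)>1/5$. For the upper bound, a sum of unit-spaced values of the unimodal function $\sigma'$ is at most its integral plus its maximum.

There are four creators and the following users. Every unlisted taste equals a small $\eta>0$.

- For each $j\in\{1,2,4\}$, a *loyal* type of mass $m_0$ has taste 1 for $j$.
- For each integer $m\in[-K,K]$, a type of mass 1 has taste 1 for creator 1 and $e^m$ for creator 2.
- A type of mass $m_0$ has taste 1 for creators 2 and 3.
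- A type of mass $1/2$ has taste $1/\eta$ for creator 3 and taste 1 for creator 1.

The total mass is $k_0=4m_0+2K+3/2=O(\gamma)$. Define

$$Q_1(u)=m_0+f\big(u-\omega^{-1}(u)\big)+\tfrac14,\qquad Q_2(h)=2m_0+2K+1-f\big(\omega(h)-h\big)$$

on $[0,\bar u]$ and $[0,\bar h]$ respectively. Both are smooth and strictly increasing, with values in $(1,k_0)$. Let $u(\cdot)$ and $h(\cdot)$ be their inverses, extended as constants on both sides. For $x\ge1$, set

$$\psi_1(x)=x^\eta e^{u(x)},\qquad\psi_2(x)=x^\eta e^{h(x)},\qquad\psi_3(x)=\psi_4(x)=x^\eta .$$

For small $\eta$, we have $D\le\bar u+1=O(\gamma)$.

**The limiting equations.** Suppose that, along a sequence $\eta\to0$, there are equilibria at which no inactive creator pulls more than $\gamma$ at break-even. Creators 1, 2 and 4 must be active for small $\eta$, because each would pull nearly all of its loyal type, and $m_0>\gamma$.

Pass to a subsequence on which the audiences converge and the status of creator 3 is fixed. Let $\iota=1$ if it is active and $\iota=0$ otherwise. In the limit, with $u=u(x_1)$ and $h=h(x_2)$,

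$$x_1=m_0+f(u-h)+\tfrac{1-\iota}2,\qquad x_2=2m_0+2K+1-f(u-h)-\iota\,d(h).$$

The limiting pull of creator 3 is $d(h)+\frac12$. It is at most $\gamma$ if $\iota=0$, and at least 1 if $\iota=1$. Put

$$e_1:=x_1-Q_1(u)=f(u-h)-f\big(u-\omega^{-1}(u)\big)+\tfrac14-\tfrac\iota2,$$

$$e_2:=x_2-Q_2(h)=f\big(\omega(h)-h\big)-f(u-h)-\iota\,d(h).$$

By the definition of the extended inverses,

$$e_1>0\Rightarrow u=\bar u,\qquad e_1<0\Rightarrow u=0,\qquad e_2>0\Rightarrow h=\bar h,\qquad e_2<0\Rightarrow h=0 .$$

**Creator 3 cannot be inactive.** Let $\iota=0$. If $u>\omega(h)$, then $e_2<0$, so $h=0$ and $\omega(h)=\bar u\ge u$, a contradiction. If $u<\omega(h)$, then $e_2>0$, so $\omega(h)=0\le u$, again a contradiction.

Hence $u=\omega(h)$ and $e_1=1/4$. This forces $u=\bar u$ and $h=0$. The pull of creator 3 is then $\gamma+3/2>\gamma$, a contradiction.

**Creator 3 cannot be active.** Let $\iota=1$. Then $m_0e^{-h}>d(h)\ge1/2$, so $h<\bar h$ and $e_2\le0$. By (10),

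$$\omega(h)-u\le5\,d(h)<5m_0e^{-h}. \tag{11}$$

It follows that $u>35m_0e^{-h}-10>0$, and so $e_1\ge0$. By (10) again, $\omega^{-1}(u)\ge h+1/5$. Therefore

$$\omega(h)-u\ge40\big(1-e^{-1/5}\big)m_0e^{-h}>7m_0e^{-h},$$

which contradicts (11). This proves (a) for all sufficiently small $\eta$.

**Construction for (b).** For each $j\in\{1,2\}$, add a type of mass $2k_0e^{\bar u}$, with taste 1 for $j$ and taste $e^{\bar u}$ for creator 4. In the limit these types add $\rho(u)$ to $x_1$ and $\rho(h)$ to $x_2$, where

$$\rho(t)=2k_0e^{\bar u}\sigma(t-\bar u).$$

Replace $Q_j$ by $Q_j+\rho$ in the definition of the scores. Then $e_1$, $e_2$ and the pull of creator 3 are unchanged, so the same argument applies.

On $[0,\bar u]$ we have $\rho\ge k_0\ge Q_j$ and $\rho'\ge\rho/2$. The elasticity of $\psi_1$ and $\psi_2$ is therefore at most

$$\eta+\frac{Q_j+\rho}{Q_j'+\rho'}\le\eta+4\le5,$$

and that of $\psi_3$ and $\psi_4$ is $\eta$. The total mass is $k=k_0(1+4e^{\bar u})=e^{O(\gamma)}$.

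**Realization by costs.** Rescale the total mass to 1. Each score is strictly increasing above break-even. Set $\zeta_j=(\psi_j/\psi_j(1))^{1/\alpha}$ on $[\theta_j,1]$, and extend it linearly to $\zeta_j(0)=0$.

Let $c_j'=\zeta_j^{-1}$ with $c_j(0)=0$, and let the fixed cost be $\int_0^{\theta_j}\zeta_j$. Then $c_j$ is strictly convex, with best response $\zeta_j$. The profit before the fixed cost is $\int_0^x\zeta_j$, so the creator breaks even exactly at $\theta_j$. With $r=\beta=0$, formula (1) gives $\psi_j/\psi_j(1)$, and the constant factor is absorbed into the tastes. □
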